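# The Error Floor of Sparsified LARS with Bounded Gradients: A Tight Exponent of 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

JOINTSPAR-LARS (Liu & Mozafari, 2022) lets each of $M$ workers compute a random fraction $p$ of the gradient blocks, and then normalizes each aggregated block. It was claimed to converge when the batch size grows with the number of iterations. We show that this claim is false for heterogeneous workers, and we determine how much of it can be recovered.

Suppose that there are at least two blocks, block gradients are bounded by $L$, $p\le1/8$, and $Mp$ is large enough. Without momentum, for any adaptive sampling probabilities between a constant multiple of $p$ and $1/2$, the worst-case limiting gradient norm per block is $\Theta(L(Mp)^{-3/4})$. No batch size removes this floor. The exponent lies strictly between the $1/2$ given by variance analyses and the $1$ given by the classical counterexample.

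With uniform sampling, momentum $\beta$, and bounded Lipschitz stochastic gradients, the same law holds with $Mp/(1-\beta)$ in place of $Mp$. In particular, for ordinary LARS and signSGD with bounded per-example gradients and no momentum, a batch size of order $\epsilon^{-4/3}$ is necessary and sufficient for a floor of $\epsilon$.

## 1. Introduction

Distributed training of neural networks is often accelerated in two ways. Gradient sparsification lets each worker send a random part of its gradient, rescaled so that the average stays unbiased (Wangni et al., 2018). Large batch optimizers such as LARS normalize the gradient of each layer separately (You et al., 2017; 2019).

Liu & Mozafari (2022) combine the two in JOINTSPAR-LARS. Each of $M$ workers selects on average $s$ of the $D$ parameter blocks before backpropagation, using probabilities learned by a bandit method. This saves both computation and communication. Their Theorem 5 states that, with batch size $T$, the squared gradient norm after $T$ iterations is $O(1/T)$.

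However, a worker uses one mask for its whole batch, so a larger batch does not reduce the noise of the mask. Normalization turns this noise into a systematic error. We ask how large the resulting *error floor* is, meaning the gradient norm that remains as $T\to\infty$.

**Existing Approaches.** Let $p=s/D$, let $\beta$ be the momentum parameter, and let $L$ bound the block gradients. Each normalized vector averages about
$$N=\frac{Mp}{1-\beta}$$
contributions. Standard analyses charge each step for the full standard deviation of that vector, which bounds the floor by $O(LN^{-1/2})$. The standard counterexample hides the true slope in a rarely observed gradient, which gives $\Omega(LN^{-1})$. Neither exponent is the right one (Table 1).

*Table 1.* Error floor per block under bounded gradients. The first two rows translate earlier arguments into our notation.

| Argument | Floor |
|---|---|
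| Variance analysis (Bernstein et al., 2018; You et al., 2019; Cutkosky & Mehta, 2020) | $O(LN^{-1/2})$ |
| Rare gradient example (Hazan et al., 2015) | $\Omega(LN^{-1})$ |
| Claim of Liu & Mozafari (2022), batch size $T$ | $0$ |
| This paper, under the conditions of Corollary 1 or Theorem 3 | $\Theta(LN^{-3/4})$ |

**Our Approach.** We make two blocks work against each other. The intuition is as follows.

The first block has slope about $L/N$, hidden in rare gradients. Its normalized step moves uphill at constant speed, so it raises the loss at rate $L/N$. The second block has a much larger slope $\epsilon$ and noise of size $L/\sqrt N$. It moves downhill at speed only $\epsilon\sqrt N/L$, so it lowers the loss at rate $\epsilon^2\sqrt N/L$.

If the loss depends on a single linear combination of the two blocks, the first cancels the progress of the second whenever
$$\epsilon^2\sqrt N/L\lesssim L/N,\qquad\text{that is,}\qquad \epsilon\lesssim LN^{-3/4}.$$
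To show that nothing worse can happen, we use a normal approximation for the expected Euclidean norm whose error does not depend on the dimension or the covariance.

Our contributions, all for smooth objectives with bounded block gradients, are as follows.

- For $\beta=0$ and $p\le1/8$, we construct a convex problem with exact local gradients on which JOINTSPAR-LARS stalls. It defeats every schedule of small steps and every adaptive sampling rule whose probabilities are at least $pN^{-1/4}$ (Theorem 1).
- We prove an upper bound for blocks of any dimension and any batch size (Theorem 2). It matches the lower bound when the probabilities lie between $\Omega(p)$ and $1/2$.
- For uniform sampling and Lipschitz stochastic gradients, we extend both bounds to every fixed momentum parameter. This includes LARS and signSGD without sparsification (Theorem 3).
- For $\beta=0$, we show that normalizing the whole gradient at once gives exponent $1$ for the best iterate (Theorem 4). Layerwise normalization is therefore polynomially worse in the worst case.

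## 2. Related Work

**Normalized and Sign Methods.** Bernstein et al. (2018) and You et al. (2019) analyze signSGD and LARS with an error term of order $B^{-1/2}$ at batch size $B$. The same term appears in recent batch size analyses (Naganuma et al., 2026). Cutkosky & Mehta (2020) show that momentum multiplies it by $\sqrt{1-\beta}$. These results assume only bounded variance. Our improvement uses bounded gradients, which Liu & Mozafari (2022) also assume.

For symmetric unimodal noise, signSGD has no floor (Bernstein et al., 2019). That work also identifies the quadratic descent rate at low signal-to-noise ratio that our second block exhibits.

**Counterexamples.** Our first block adapts the example of Hazan et al. (2015). In a quasi-convex setting, they show that normalized SGD needs batch size $\Omega(1/\epsilon)$ and that about $1/\epsilon^2$ suffices. We close the analogous gap for stationarity of layerwise methods, but we do not settle their question about function values.

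Other failures are known for signSGD (Karimireddy et al., 2019), heterogeneous workers (Chen et al., 2020), and Muon with fixed momentum (Huang et al., 2026). Tao et al. (2026) give complexity lower bounds for signSGD under variance assumptions. To our knowledge, the exponent $3/4$ and the two-block construction that forces it are new.

**Normal Approximation.** Bernstein et al. (2018) suggested applying the Berry–Esseen theorem to sign methods. Safaryan & Richtárik (2021, Lemma 3) use it to show that one coordinate has the correct sign with probability above $1/2$ once the batch size is large relative to the inverse of its slope. Their convergence theorem needs this for every coordinate at every point. Our Lemma 2 is a dimension-free vector analogue of their lemma. Minsker & Strawn (2023) study the related distance between the mean and the geometric median. The integral representations of the norm in our proofs are classical.

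## 3. The Error Floor of Layerwise Normalization

We minimize $f=\frac1M\sum_{m=1}^Mf^m$. The parameter vector has $D$ blocks of arbitrary finite dimensions. Let $U(y)=y/\|y\|$, with $U(0)=0$. Starting from $x_1$ and $V_0=0$, JOINTSPAR-LARS computes, for each block $d$,
$$
\begin{gathered}
G_{t,d}=\frac1M\sum_{m=1}^M\frac{Z^m_{t,d}}{p^m_{t,d}}g^m_{t,d},\qquad V_{t,d}=\beta V_{t-1,d}+(1-\beta)G_{t,d},\\
x_{t+1,d}=x_{t,d}-\eta_t\frac{\phi(\|x_{t,d}\|)}{\alpha_u}U(V_{t,d}).
\end{gathered}\tag{1}
$$
Here $g_t^m$ is the batch gradient of worker $m$, the steps $\eta_t\ge0$ are deterministic, and $\phi(z)=\min\{\max\{z,\alpha_l\},\alpha_u\}$ with $0<\alpha_l\le\alpha_u$. We write $\lambda=\alpha_u/\alpha_l$ and treat it as a constant inside $\Theta(\cdot)$.

Let $\mathcal F_t$ be the history through iteration $t$. A *sampling rule* maps the history $\mathcal F_{t-1}$ to vectors $p_t^m\in[p_{\min},1]^D$ with $\sum_dp^m_{t,d}=s$. The bandit method of Liu & Mozafari (2022) is one such rule, with the constraint $p^m_{t,d}\le1$ understood. *Uniform sampling* sets every probability to $p=s/D$.

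Given $\mathcal F_{t-1}$, the masks $Z^m_{t,d}\sim\mathrm{Bernoulli}(p^m_{t,d})$ are independent of each other and of the gradients.

**Assumption 1.**

1. $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\sum_d\frac{S_d}{2}\|y_d\|^2$ for all $x,y$.
2. Given $\mathcal F_{t-1}$, the vectors $g_t^m$ are independent across workers, have means $\nabla f^m(x_t)$, and satisfy $\|g^m_{t,d}\|\le L$.
3. $f(x_1)-\inf f\le\Delta$.

An *instance* consists of the objectives, the gradient distributions and the starting point. It has *exact gradients* if $g_t^m=\nabla f^m(x_t)$. A lower bound with exact gradients applies to every batch size.

We measure stationarity by
$$\mathcal G(x)=\frac1D\sum_{d=1}^D\|\nabla_df(x)\|.$$
Let $x_a$ be uniform on $\{x_1,\dots,x_T\}$. Theorem 5 of Liu & Mozafari (2022) bounds $D(\mathbb E\mathcal G(x_a))^2$ for $\beta=0$ and the constant step
$$\eta_t=\eta=\sqrt{2\Delta/(\|S\|_1T)}.\tag{2}$$
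We define the *error floor* as $\limsup_{T\to\infty}\sup\mathbb E\mathcal G(x_a)$ under (2), where the supremum is over instances with the given constants.

Throughout, $N=Mp/(1-\beta)$ and $c>0$ denotes an absolute constant. Our lower bounds assume
$$D\ge2,\qquad \min_dS_d\ge DL^2N^{-3/2}/\Delta.\tag{3}$$
When the $S_d$ are equal, a condition of this order is needed even for the starting point to have $\mathcal G(x_1)\gtrsim LN^{-3/4}$. All proofs are in the appendix.

**Theorem 1.** *Assume (3), $\beta=0$, $p\le1/8$, $N\ge3$ and $p_{\min}\ge pN^{-1/4}$. For every $T$ there is a convex instance with exact gradients, satisfying Assumption 1, with the following property. For every sampling rule and all steps $\eta_t\le c\Delta\sqrt N/(DL)$, with probability at least $1/2$,*
$$\min_{t\le T}\mathcal G(x_t)\ge cL\min\Big\{N^{-3/4},\frac1{pN}\Big\}\quad\text{and}\quad\min_{t\le T}f(x_t)-\min f\ge\frac\Delta2.$$
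*If only rules with all probabilities at most $1/2$ are allowed, the first bound can be replaced by $cLN^{-3/4}$.*

The term $1/(pN)$ matters only when $M>p^{-5}$. The instance is chosen before the sampling rule, so even a rule that knows the instance fails. The instance depends on $T$ only through a translation.

The step (2) tends to zero, so Theorem 1 contradicts Theorem 5 of Liu & Mazofari's analysis for large $T$. The faulty step is their Equation (36), which adds variances over the examples in a batch although these examples share the mask $Z^m_{t,d}$.

Their additional bound $R$ on the size of the domain does not rescue the claim. All reachable iterates lie in a ball of radius $O(\sqrt T)$, and their Equation (39) still asserts $O(1/T)$ when $R=O(\sqrt T)$. Our example does not concern their unnormalized method JOINTSPAR.

### 3.1. A Matching Upper Bound

For $\sigma>0$ and $z\ge0$, define the increasing convex function
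$$H_\sigma(z)=\sqrt{z^2+3\sigma^2}-\sqrt3\,\sigma.$$
The next lemma shows that a normalized step can lose only on the scale of a single summand. This can be far below the standard deviation of the sum.

**Lemma 1.** *Let $X=\sum_iX_i$ be a finite sum of independent centered vectors in a Euclidean space, with $\|X_i\|\le\tau$ and $\mathbb E\|X\|^2\le\sigma^2$. For every vector $\mu$,*
$$\mathbb E\langle\mu,U(\mu+X)\rangle\ \ge\ \mathbb E\|\mu+X\|-\mathbb E\|X\|\ \ge\ H_\sigma(\|\mu\|)-4\tau.$$

**Theorem 2.** *Let Assumption 1 hold with $\beta=0$ and $N_{\min}:=Mp_{\min}\ge1$. Put $\rho=\frac1D\sqrt{2\Delta\|S\|_1/T}$. For every sampling rule, the step (2) gives*
$$\mathbb E\mathcal G(x_a)\le13\lambda\Big(\rho+\sqrt{L\rho}\,N_{\min}^{-1/4}+LN_{\min}^{-3/4}\Big).$$

The first term is the noiseless rate of LARS. The second is the usual $T^{-1/4}$ stochastic term, and the third is the floor. No large batch is required. Combining Theorems 1 and 2 gives the following.

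**Corollary 1.** *Under the conditions of Theorem 1, suppose that $p/p_{\min}=O(1)$. Every sampling rule with probabilities at most $1/2$ has error floor*
$$\Theta\Big(L\Big(\frac{D}{Ms}\Big)^{3/4}\Big),$$
*whatever the batch size. If $M\le p^{-5}$, the restriction to probabilities at most $1/2$ can be dropped.*

Some restriction on $p$ is necessary for exact gradients. Under uniform sampling with $p=1/2$ and $\beta=0$, the floor is zero (Appendix D).

### 3.2. Momentum and Unsparsified Variants

Momentum mixes gradients taken at different points, so we add a regularity condition.

**Assumption 2.** $g_t^m=g^m(x_t,\omega_t^m)$, where the samples $\omega^m_t$ are independent and, for each worker, identically distributed over time. Each map $g^m(\cdot,\omega)$ is $\Lambda$-Lipschitz.

**Theorem 3.** *Use uniform sampling with $p\in(0,1]$ and $\beta\in[0,1)$. Suppose that $N\ge50$ or $p=1$.*

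*(a) Under Assumptions 1 and 2, the error floor is at most $10\lambda LN^{-3/4}$.*

*(b) Assume (3) and $\Lambda\ge DL^2N^{-3/2}/\Delta$. There is $\eta_0>0$, independent of $T$, with the following property. For every $T$, some convex instance satisfying both assumptions has*
$$\mathbb P\Big(\min_{t\le T}\mathcal G(x_t)\ge cLN^{-3/4}\Big)\ge\frac12$$
*for all steps $\eta_t\le\eta_0$. The workers can be taken identical, with noisy gradients. If $p\le(1-\beta)/64$, they can instead be taken heterogeneous, with exact gradients.*

Taking $p=1$ and one example per worker gives ordinary LARS with batch size $B=M$. Scalar blocks and constant $\phi$ then give signSGD and its momentum variant. Under the assumptions of Theorem 3, all of these methods have error floor
$$\Theta\Big(L\Big(\frac{1-\beta}{B}\Big)^{3/4}\Big).$$
Thus $B/(1-\beta)$ of order $(L/\epsilon)^{4/3}$ is necessary and sufficient for a floor of $\epsilon$. For $\beta=0$, Theorem 2 shows that this batch size reaches accuracy $\epsilon$ with $O(\epsilon^{-4})$ examples in total. Earlier analyses obtain this total with batches of order $\epsilon^{-2}$.

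### 3.3. Comparison with Global Normalization

A normalized step is a descent direction in expectation as soon as the gradient exceeds a constant multiple of one summand.

**Lemma 2.** *In the setting of Lemma 1, if $\|\mu\|\ge304\tau$, then $\mathbb E\langle\mu,U(\mu+X)\rangle\ge\frac12H_\sigma(\|\mu\|)$.*

**Theorem 4.** *Under Assumption 1, replace the update in (1) by $x_{t+1}=x_t-\eta U(G_t)$, where $G_t$ is the entire aggregated gradient and $\eta$ is given by (2). For every sampling rule, as $T\to\infty$ with the other parameters fixed,*
$$\mathbb P\Big(\min_{t\le T}\mathcal G(x_t)>\frac{608L}{Mp_{\min}}\Big)=O(T^{-1/2}).$$

With uniform masks, global normalization therefore visits a point with $\mathcal G=O(L/N)$. On the instance of Theorem 1, layerwise normalization stays at $\Omega(LN^{-3/4})$ with probability at least $1/2$.

## 4. Conclusion

Large batches do not make JOINTSPAR-LARS converge. Under the conditions of Corollary 1, its worst-case floor has order $L(D/(Ms))^{3/4}$, and a better bandit method cannot change this order. The same exponent governs unsparsified LARS and signSGD with bounded gradients.

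We have not optimized the constants. Our hard instance has unbounded sublevel sets, and we claim no lower bound under strong convexity or weight decay. With momentum, the floor remains open for adaptive sampling, and for exact gradients when $p>(1-\beta)/64$.

## A. Scalar Normal Approximation

Let $\xi=\sum_i\xi_i$ be a sum of independent centered real variables with total variance $v>0$. Put $\kappa=\sum_i\mathbb E|\xi_i|^3$, and let $\xi'\sim\mathcal N(0,v)$. We use two published results.

First, the Berry–Esseen theorem gives $\sup_z|\mathbb P(\xi\le z)-\mathbb P(\xi'\le z)|\le\kappa v^{-3/2}$. Shevtsova (2010) proves this with constant $0.56$. Hence, for every $z$,
$$|\mathbb E\operatorname{sign}(z+\xi)-\mathbb E\operatorname{sign}(z+\xi')|\le2\kappa v^{-3/2}.\tag{4}$$
If $|\xi_i|\le\tau$, then $\kappa\le\tau v$. Since $|\mathbb E\operatorname{sign}(z+\xi')|\le|z|/\sqrt v$, we obtain
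$$|\mathbb E\operatorname{sign}(z+\xi)|\le(|z|+2\tau)/\sqrt v.\tag{5}$$

Second, the mean central limit theorem of Goldstein (2010) gives, for every 1-Lipschitz $\varphi$,
$$|\mathbb E\varphi(\xi)-\mathbb E\varphi(\xi')|\le\kappa/v.\tag{6}$$

## B. Proof of Theorem 1

**The instance.** All blocks are scalar. Put $\ell=L/2$. The construction has two parameters, an integer $k\le M$ and a slope $\epsilon\le\ell/8$, which are chosen below. Let $b=k\ell/(2M)$. Worker $m$ has a vector $a^m$ defined as follows.

- On $\lceil D/2\rceil$ *climbing* blocks, $a^m_d=\ell J^m-b$, where $J^m=\mathbf 1\{m\le k\}$.
- On the other $\lfloor D/2\rfloor$ *descending* blocks, $a^m_d=\epsilon+\ell R^m$. Here $\lfloor M/2\rfloor$ of the $R^m$ equal $1/2$, and the rest equal $-\lfloor M/2\rfloor/(2\lceil M/2\rceil)$.

Then $|a^m_d|\le\ell$ on every block, and $|a_d^m|\ge\ell/8$ on descending blocks. The average $w=\frac1M\sum_ma^m$ equals $b$ on climbing blocks and $\epsilon$ on descending blocks.

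Define
$$h(u)=\begin{cases}0,&u\le-3\Delta/2,\\(u+3\Delta/2)^2/(2\Delta),&-3\Delta/2\le u\le-\Delta/2,\\u+\Delta,&u\ge-\Delta/2,\end{cases}$$
and set
$$u(x)=\langle w,x-x_1\rangle,\qquad f^m(x)=h(u(x))+\langle a^m-w,x\rangle.$$
Each $f^m$ is convex. Their average is $f=h\circ u$, with $f(x_1)=\Delta$ and $\min f=0$. The local gradients are
$$g^m(x)=a^m-(1-h'(u(x)))\,w,\tag{7}$$
whose entries are at most $2\ell=L$ in absolute value.

These gradients are $(\|w\|^2/\Delta)$-Lipschitz. Our choices will satisfy $b,\epsilon\le\ell N^{-3/4}$, so (3) implies Assumption 1.

Whenever $u(x)\ge-\Delta/2$, we have $\nabla f(x)=w$, and hence
$$\mathcal G(x)\ge\epsilon/3,\qquad f(x)\ge\Delta/2.\tag{8}$$

Given a bound $\eta_0$ on the steps, start from $x_{1,d}=\alpha_u+T\eta_0$. Then $\phi=\alpha_u$ in every block for the first $T$ iterations.

**Reduction to a drift bound.** Define the *linear process* by running the algorithm with $h'$ replaced by $1$ in (7). Its iterates agree with the true ones up to and including the first time that $u(x_t)<-\Delta/2$. In the linear process,
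$$u(x_{t+1})-u(x_t)=\eta_t\zeta_t,\qquad\zeta_t=-\sum_dw_d\operatorname{sign}(V_{t,d}),\qquad|\zeta_t|\le K:=\|w\|_1.$$

**Lemma 3.** *Let $W\ge1$ be an integer. Suppose that the linear process satisfies $\mathbb E[\zeta_t\mid\mathcal F_{t-W}]\ge\delta>0$ for all $t\ge W$, and that*
$$\eta_t\le\eta_0:=\frac{\Delta\delta}{2WK^2(1+\ln(2W))}.$$
*Then, with probability at least $1/2$, (8) holds at all of $x_1,\dots,x_T$.*

*Proof.* Put $\chi=\delta/(\eta_0K^2)$. For $t\ge W$, Hoeffding's lemma gives
$$\mathbb E[e^{-\chi\eta_t\zeta_t}\mid\mathcal F_{t-W}]\le e^{-\chi\eta_t\delta+\chi^2\eta_t^2K^2/2}\le1.$$
Split the times $t\ge W$ into residue classes modulo $W$. Along each class, $\exp(-\chi\sum\eta_t\zeta_t)$ is a nonnegative supermartingale. By the maximal inequality, the partial sums of $\eta_t\zeta_t$ in that class ever fall below $-\ln(2W)/\chi$ with probability at most $1/(2W)$.

The times $t<W$ contribute at least $-W\eta_0K$. Since $\delta\le K$, a union bound shows that, with probability at least $1/2$, all $t\le T$ satisfy
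$$u(x_t)\ge-W\eta_0K-W\ln(2W)/\chi\ge-\Delta/2.$$
On this event the linear and true processes coincide. ∎

**Parameters.** Take
$$k=\Big\lfloor\frac1{8p}\Big\rfloor,\qquad\epsilon=2^{-14}\ell\min\Big\{N^{-3/4},\frac1{pN}\Big\}.$$
Since $p\le1/8$, we have $\ell/(32N)\le b\le\ell/(16N)$. We now condition on $\mathcal F_{t-1}$, which fixes the sampling probabilities.

**Climbing blocks.** If some worker samples block $d$ but none of the first $k$ does, then $G_{t,d}<0$. This fails with probability
$$\pi_d\le\sum_{m\le k}p^m_{t,d}+e^{-Mp_{\min}}\le\sum_{m\le k}p^m_{t,d}+\frac18,$$
because $Mp_{\min}\ge N^{3/4}\ge\ln8$. Summing over climbing blocks and using the budget of each worker,
$$\sum_d\pi_d\le ks+\tfrac18\lceil D/2\rceil\le\tfrac38\lceil D/2\rceil.$$
These blocks therefore contribute at least
$$b\sum_d(1-2\pi_d)\ge\frac{Db}8\ge\frac{D\ell}{256N}$$
to the conditional mean of $\zeta_t$.

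**Descending blocks.** Let $n_d=\sum_mp^m_{t,d}$, so that $\sum_{d=1}^Dn_d=DN$. At most $2pD$ blocks have $n_d>M/2$. For these we use $|\operatorname{sign}|\le1$.

For any other descending block, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}(G_{t,d})\ge\frac{\ell^2}{64M^2}\sum_m\Big(\frac1{p^m_{t,d}}-1\Big)\ge\frac{\ell^2}{64M^2}\Big(\frac{M^2}{n_d}-M\Big)\ge\frac{\ell^2}{128n_d}.$$
The mean of $G_{t,d}$ is $\epsilon\le\ell N^{-3/4}$. Its centered summands are bounded by $\ell/(Mp_{\min})\le\ell N^{-3/4}$. By (5),
$$|\mathbb E\operatorname{sign}(G_{t,d})|\le3N^{-3/4}\sqrt{128n_d}.$$
There are at most $D/2$ descending blocks, so the sum of $\sqrt{n_d}$ over them is at most $D\sqrt{N/2}$. Together, the descending blocks reduce the conditional mean of $\zeta_t$ by at most
$$\epsilon D(24N^{-1/4}+2p)\le\frac{D\ell}{512N}.\tag{9}$$

**Conclusion.** Lemma 3 applies with $W=1$ and $\delta=D\ell/(512N)$. Since $K\le D\ell N^{-3/4}$, we have $\eta_0\ge c\Delta\sqrt N/(DL)$. The first claim follows from (8).

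If all probabilities are at most $1/2$, no block has $n_d>M/2$. The term $2p$ then disappears from (9), and we may take $\epsilon=2^{-14}\ell N^{-3/4}$. ∎

## C. Proof of Lemma 1

For every $y$, including $y=0$,
$$\langle\mu,U(y)\rangle=\|y\|-\langle y-\mu,U(y)\rangle\ge\|y\|-\|y-\mu\|.\tag{10}$$
This proves the first inequality.

For the second, let $\Sigma$ be the covariance of $X$. If $\Sigma=0$, the claim follows from $H_\sigma(z)\le z$. Otherwise let $Y\sim\mathcal N(0,\Sigma)$. For $q\ge0$, put
$$A_q=(I+q\Sigma)^{-1},\qquad\psi(q)=\det(I+q\Sigma)^{-1/2}.$$
Then $\psi'(q)=-\frac12\psi(q)\operatorname{tr}(\Sigma A_q)$.

**Step 1: replacing $X$ by $Y$.** Let $\gamma$ be an independent standard Gaussian vector, so that $\|y\|=\sqrt{\pi/2}\,\mathbb E|\langle\gamma,y\rangle|$. Define
$$v(\gamma)=\gamma^\top\Sigma\gamma,\qquad\kappa(\gamma)=\sum_i\mathbb E_{X_i}|\langle\gamma,X_i\rangle|^3.$$
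Almost surely $v(\gamma)>0$. Applying (6) for each fixed $\gamma$ gives
$$\big|\mathbb E\|\mu+X\|-\mathbb E\|\mu+Y\|\big|\le\sqrt{\pi/2}\;\mathbb E\frac{\kappa(\gamma)}{v(\gamma)}.$$
For any nonnegative $\varphi$, a change of Gaussian density gives
$$\mathbb E[\varphi(\gamma)e^{-qv(\gamma)/2}]=\psi(q)\,\mathbb E\varphi(A_q^{1/2}\gamma).\tag{11}$$
Also, since $A_q\preceq I$,
$$\psi(q)\sum_i\mathbb E(X_i^\top A_qX_i)^{3/2}\le\tau\psi(q)\operatorname{tr}(\Sigma A_q)=-2\tau\psi'(q).\tag{12}$$
Now write $1/v=\frac12\int_0^\infty e^{-qv/2}dq$. A standard normal variable has third absolute moment $2\sqrt{2/\pi}$, so (11) and (12) yield
$$\mathbb E\frac{\kappa(\gamma)}{v(\gamma)}=\sqrt{2/\pi}\int_0^\infty\psi(q)\sum_i\mathbb E(X_i^\top A_qX_i)^{3/2}\,dq\le2\sqrt{2/\pi}\,\tau.$$
Thus, for every $\mu$,
$$\big|\mathbb E\|\mu+X\|-\mathbb E\|\mu+Y\|\big|\le2\tau.\tag{13}$$

**Step 2: the Gaussian case.** For $z\ge0$,
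$$z=\frac1{\sqrt{2\pi}}\int_0^\infty(1-e^{-qz^2/2})q^{-3/2}\,dq.\tag{14}$$
Since $\mathbb Ee^{-q\|\mu+Y\|^2/2}=\psi(q)e^{-q\mu^\top A_q\mu/2}$, it follows that
$$\mathbb E\|\mu+Y\|-\mathbb E\|Y\|=\frac1{\sqrt{2\pi}}\int_0^\infty\psi(q)\big(1-e^{-q\mu^\top A_q\mu/2}\big)q^{-3/2}\,dq.$$
We have $\psi(q)\ge e^{-q\sigma^2/2}$ and $\mu^\top A_q\mu\ge e^{-q\sigma^2}\|\mu\|^2$. By concavity, $1-e^{-ry}\ge r(1-e^{-y})$ for $r\in[0,1]$ and $y\ge0$. The right-hand side is therefore at least
$$\frac1{\sqrt{2\pi}}\int_0^\infty e^{-3q\sigma^2/2}\big(1-e^{-q\|\mu\|^2/2}\big)q^{-3/2}\,dq=H_\sigma(\|\mu\|),$$
where the equality uses (14) twice. Applying (13) at $\mu$ and at $0$ completes the proof. ∎

## D. Proof of Theorem 2

Smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta\sum_d\frac{\phi(\|x_{t,d}\|)}{\alpha_u}\langle\nabla_df(x_t),U(V_{t,d})\rangle+\frac{\eta^2\|S\|_1}2.\tag{15}$$
Given $\mathcal F_{t-1}$, the vector $V_{t,d}-\nabla_df(x_t)$ is a sum of $M$ independent centered vectors. It satisfies Lemma 1 with $\tau=2L/N_{\min}$ and $\sigma^2=L^2/N_{\min}$.

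The factor $\phi/\alpha_u$ is $\mathcal F_{t-1}$-measurable and lies in $[1/\lambda,1]$. Hence the $d$-th term of the sum in (15) has conditional mean at least
$$\lambda^{-1}H_\sigma(\|\nabla_df(x_t)\|)-4\tau.$$
Sum over $t$, divide by $\eta TD/\lambda$, and apply Jensen's inequality. This gives
$$H_\sigma(\mathbb E\mathcal G(x_a))\le\lambda\Big(\frac\Delta{\eta TD}+\frac{\eta\|S\|_1}{2D}+4\tau\Big)=\lambda\Big(\rho+\frac{8L}{N_{\min}}\Big).$$
By the definition of $H_\sigma$,
$$H_\sigma(z)\le y\quad\Longrightarrow\quad z^2\le y^2+2\sqrt3\,\sigma y.\tag{16}$$
Using $\lambda\ge1$ and $N_{\min}\ge1$, we get
$$(\mathbb E\mathcal G(x_a))^2\le\lambda^2\big(2\rho^2+4L\rho N_{\min}^{-1/2}+156L^2N_{\min}^{-3/2}\big).$$
Taking square roots proves the theorem. ∎

**The case $p=1/2$.** Assume uniform sampling, exact gradients and $\beta=0$. Write $G_{t,d}=\mu+X$ with $\mu=\nabla_df(x_t)$. Complementing the masks replaces $X$ by $-X$ and preserves probabilities. By (10),
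$$\langle\mu,U(\mu+X)+U(\mu-X)\rangle\ge\|\mu+X\|+\|\mu-X\|-2\|X\|\ge0.$$
For the pair of masks in which all workers or no workers sample the block, the left-hand side equals $\|\mu\|$. Hence $\mathbb E\langle\mu,U(G_{t,d})\rangle\ge2^{-M}\|\mu\|$. Then (15) gives $\mathbb E\mathcal G(x_a)\le2^M\lambda\rho$, which tends to zero.

## E. Proof of Theorem 3

Put $\theta=1-\beta$. For any integer $W\ge1$ and $t\ge W$,
$$V_{t,d}=\beta^WV_{t-W,d}+\theta\sum_{j=0}^{W-1}\beta^jG_{t-j,d}.\tag{17}$$

**Part (a).** Here $O(\cdot)$ may depend on the fixed constants, but not on $W$, $\eta$, $T$ or the instance.

Fix $t\ge W$ and a block $d$. Let $z=x_{t-W+1}$, which is $\mathcal F_{t-W}$-measurable, and let $\mu=\nabla_df(z)$. Let $\tilde G_{t-j,d}$ use the same masks and samples as $G_{t-j,d}$, with all gradients evaluated at $z$. Define
$$X=\theta\sum_{j<W}\beta^j(\tilde G_{t-j,d}-\mu).$$
Given $\mathcal F_{t-W}$, this is a sum of $MW$ independent centered vectors. Since $\theta^2\sum_j\beta^{2j}\le\theta$, Lemma 1 applies with $\tau=2L/N$ and $\sigma^2=L^2/N$.

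For $j<W$ we have $\|x_{t-j}-z\|\le\sqrt DW\eta$. Also $\|V_{t-W,d}\|\le L/p$. Assumption 2 and (17) therefore give
$$\|V_{t,d}-\mu-X\|=O(W\eta+\beta^W).$$
Both $\phi$ and $\nabla f$ are bounded and Lipschitz. By (10),
$$\phi(\|x_{t,d}\|)\langle\nabla_df(x_t),U(V_{t,d})\rangle\ge\phi(\|z_d\|)\big(\|\mu+X\|-\|X\|\big)-O(W\eta+\beta^W).$$
Take conditional expectations and apply Lemma 1. Since $H_\sigma$ is 1-Lipschitz, we may replace $\|\mu\|$ by $\|\nabla_df(x_t)\|$ at a further cost of $O(W\eta)$.

Now sum (15) as in Appendix D, bounding the first $W-1$ iterations trivially. We obtain
$$H_\sigma(\mathbb E\mathcal G(x_a))\le\lambda(\rho+8L/N)+O(W\eta+\beta^W+W/T).$$
Let $T\to\infty$ and then $W\to\infty$. By (16) and $N\ge1$, the squared floor is at most
$$64\lambda^2L^2N^{-2}+28\lambda L^2N^{-3/2}\le100\lambda^2L^2N^{-3/2}.$$

**Part (b).** We use the construction of Appendix B with $\epsilon=2^{-17}\ell N^{-3/4}$, in one of two versions.

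- *Exact gradients*, when $p\le\theta/64$. Take $k=\lfloor\theta/(64p)\rfloor$.
- *Identical workers*, for any $p$. Take the real number $k=\theta/(64p)$. At every iteration, independently draw $J^m\sim\mathrm{Bernoulli}(k/M)$ and $R^m$ uniform on $\{\pm1/2\}$. Then $\mathbb Ea^m=w$, so (7) is an unbiased gradient for $f^m:=f$.

In both versions $\ell/(256N)\le b\le\ell/(128N)$, and Assumptions 1 and 2 hold.

Let $j_0=\lceil5/\theta\rceil\le6/\theta$. Choose $W\ge j_0$ with $\beta^W\ell/p\le\min\{b/4,\epsilon\}$. In the linear process $|V_{t-W,d}|\le\ell/p$, so the first term of (17) is at most $\min\{b/4,\epsilon\}$ in absolute value. Condition on $\mathcal F_{t-W}$.

*Climbing blocks.* The second term of (17) equals $P-Q$, where
$$P=\frac{\theta\ell}{Mp}\sum_{j<W}\beta^j\sum_mZ^m_{t-j,d}J^m_{t-j},\qquad Q=\frac{\theta b}{Mp}\sum_{j<W}\beta^j\sum_mZ^m_{t-j,d}.$$
We bound three bad events.

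1. Some term of $P$ with $j<j_0$ is nonzero. This has probability at most $j_0kp\le6/64$.
2. The remaining terms of $P$ sum to at least $b/4$. Their mean is at most $2b\beta^{j_0}\le2be^{-5}$, so this has probability at most $8e^{-5}$.
3. $Q\le b/2$. We have $\mathbb EQ=b(1-\beta^W)\ge0.99b$ and $\operatorname{Var}Q\le b^2/N$. By Chebyshev's inequality, this has probability at most $1/10$ when $N\ge50$. When $p=1$, $Q$ is deterministic and the event is impossible.

These probabilities sum to less than $1/4$. Outside the three events, $V_{t,d}<b/4+b/4-b/2=0$. The climbing blocks thus contribute at least $Db/4\ge2^{-10}D\ell/N$ to the conditional mean of $\zeta_t$.

*Descending blocks.* The conditional mean of $V_{t,d}$ is at most $2\epsilon$ in absolute value, and its centered summands are bounded by $2\ell/N$. In both versions, $\operatorname{Var}(Za^m_d/p)\ge\ell^2/(128p)$. Hence
$$\operatorname{Var}(V_{t,d})\ge\theta^2\,\frac{1-\beta^{2W}}{1-\beta^2}\cdot\frac{\ell^2}{128Mp}\ge\frac{\ell^2}{512N}.$$
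By (5),
$$|\mathbb E\operatorname{sign}(V_{t,d})|\le\Big(2\epsilon+\frac{4\ell}N\Big)\frac{\sqrt{512N}}\ell\le128N^{-1/4}.$$
These blocks reduce the conditional mean of $\zeta_t$ by at most $64D\epsilon N^{-1/4}=2^{-11}D\ell/N$.

Lemma 3 now applies with $\delta=2^{-11}D\ell/N$, and (8) completes the proof. ∎

## F. Proof of Lemma 2

We use the notation of Appendix C. The case $\Sigma=0$ is immediate. Since $H_\sigma$ decreases in $\sigma$, we may assume $\sigma^2=\operatorname{tr}\Sigma$. Note that
$$H_\sigma(z)\ge\frac{z^2}{4\max\{z,\sigma\}}.$$
If $\|\mu\|\ge\sigma$, then $H_\sigma(\|\mu\|)\ge\|\mu\|/4\ge8\tau$, and Lemma 1 suffices.

Suppose that $\|\mu\|<\sigma$, and write $F(X)=\mathbb E\|\mu+X\|-\mathbb E\|X\|$. Appendix C shows that $F(Y)\ge H_\sigma(\|\mu\|)$. It is enough to prove
$$|F(X)-F(Y)|\le38\tau\|\mu\|/\sigma,\tag{18}$$
because the right-hand side is at most $\|\mu\|^2/(8\sigma)\le H_\sigma(\|\mu\|)/2$.

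For real $\xi$, we have $\mathbb E|z+\xi|-\mathbb E|\xi|=\int_0^z\mathbb E\operatorname{sign}(r+\xi)\,dr$. Projecting onto $\gamma$ and applying (4) gives
$$|F(X)-F(Y)|\le\sqrt{2\pi}\;\mathbb E\big[|\langle\gamma,\mu\rangle|\,\kappa(\gamma)\,v(\gamma)^{-3/2}\big].$$
Use $\sqrt{2\pi}\,v^{-3/2}=\int_0^\infty q^{1/2}e^{-qv/2}dq$ and (11). Then apply Hölder's inequality with exponents $4$ and $4/3$, recalling that the Gaussian fourth moment is $3$. This gives
$$|F(X)-F(Y)|\le3\|\mu\|\,\mathcal I,\qquad \mathcal I=\int_0^\infty q^{1/2}\psi(q)\sum_i\mathbb E(X_i^\top A_qX_i)^{3/2}\,dq.$$
We show that $\mathcal I\le4\pi\tau/\sigma$, which implies (18). Let $\nu$ be the largest eigenvalue of $\Sigma$. We use the identity $\int_0^\infty q^{1/2}(1+rq)^{-2}dq=\frac\pi2r^{-3/2}$.

*Case $\nu\le\sigma^2/4$.* By concavity, each eigenvalue $\nu_j$ satisfies
$$\ln(1+q\nu_j)\ge\frac{4\nu_j}{\sigma^2}\ln(1+q\sigma^2/4).$$
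Hence $\psi(q)\le(1+q\sigma^2/4)^{-2}$. The sum inside $\mathcal I$ is at most $\tau\sigma^2$, so $\mathcal I\le4\pi\tau/\sigma$.

*Case $\nu>\sigma^2/4$.* Split $X_i^\top A_qX_i$ into its part along a top eigenvector and its part on the orthogonal complement. Use $(y+z)^{3/2}\le\sqrt2(y^{3/2}+z^{3/2})$.

Since $\psi(q)\le(1+q\nu)^{-1/2}$, the integral of the first part is at most
$$\tau\nu\int_0^\infty q^{1/2}(1+q\nu)^{-2}dq=\frac{\pi\tau}{2\sqrt\nu}.$$
For the second part, write $\psi(q)=(1+q\nu)^{-1/2}\psi_*(q)$. Then $q^{1/2}\psi(q)\le\nu^{-1/2}\psi_*(q)$. Applying (12) on the orthogonal complement bounds this integral by $2\tau/\sqrt\nu$. Therefore
$$\mathcal I\le\sqrt2\Big(\frac\pi2+2\Big)\frac{2\tau}\sigma\le\frac{4\pi\tau}\sigma.\qquad∎$$

## G. Proof of Theorem 4

Given $\mathcal F_{t-1}$, the vector $G_t-\nabla f(x_t)$ is a sum of $M$ independent centered vectors. It satisfies the hypotheses of Lemma 1 with
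$$\tau=\frac{2\sqrt DL}{Mp_{\min}},\qquad\sigma^2=\frac{DL^2}{Mp_{\min}}.$$
Let $E_t\in\mathcal F_{t-1}$ be the event that $\mathcal G(x_j)>608L/(Mp_{\min})$ for all $j\le t$. On $E_t$,
$$\|\nabla f(x_t)\|\ge\sqrt D\,\mathcal G(x_t)\ge304\tau.$$
Put $h_0=H_\sigma(304\tau)>0$. By Lemma 2 and smoothness, on $E_t$ we have
$$\mathbb E[f(x_t)-f(x_{t+1})\mid\mathcal F_{t-1}]\ge\frac{\eta h_0}2-\frac{\eta^2\max_dS_d}2\ge\frac{\eta h_0}4$$
once $T$ is large enough.

The events $E_t$ decrease, so $\sum_{t\le T}\mathbf 1_{E_t}(f(x_t)-f(x_{t+1}))$ telescopes and is at most $\Delta$. Taking expectations gives
$$\mathbb P(E_T)\le\frac{4\Delta}{\eta Th_0}=O(T^{-1/2}).\qquad∎$$
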